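# Sharp Thresholds for In-Context Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be adapted to a task from a few demonstrations while its weights stay fixed. Wies, Levine and Shashua (2023) proved a PAC guarantee for this phenomenon when the pretraining distribution is a mixture of latent tasks whose paragraphs are independent up to a factor $c_1$. Their theorem needs a large Kullback–Leibler separation between tasks, a large label margin, and a model that is accurate on every context. We determine how much of this is necessary. A frozen model that is accurate only on average learns every task efficiently if *either* the separation exceeds $2(1-c_1)\log(1/c_1)$ *or* the margin exceeds $(1-c_1^2)/(1+c_1^2)$. With neither condition, it comes within $1-c_1+\epsilon$ of the Bayes error. Both thresholds are exact: when both are missed, every algorithm can be forced to use exponentially many demonstrations. Our learner lets the model write its own prompts and uses the demonstrations to choose among them. For the usual rule, which concatenates the demonstrations, we show that both conditions are needed, and we locate its larger separation threshold.

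## 1 Introduction

Large pretrained language models can perform a task after reading a few solved instances of it (Brown et al., 2020). A common explanation is that pretraining text is a mixture of latent tasks, and that the demonstrations point to one of them (Xie et al., 2022).

Wies, Levine and Shashua (2023), henceforth WLS, turned this explanation into a finite-sample theorem. In their setting, text on the two sides of a delimiter is independent up to a factor $c_1$, every token has probability above $c_2$, and every task has prior at least $c_3$. They prove efficient learnability under three further conditions. The tasks must be more than $8\log\frac1{c_1c_2}$ apart in Kullback–Leibler (KL) divergence. The best label must lead all others by $4(1-c_1^2)$. Finally, the model must be accurate on all contexts, however improbable.

These conditions are restrictive. The separation grows with the vocabulary, the margin cannot hold when $c_1<\sqrt3/2$, and a small pretraining loss does not imply accuracy on all contexts. Later work has refined the latent-task explanation in several ways (Section 4). To our knowledge, it has not determined what separation and margin are necessary under approximate independence.

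We answer this question. Small pretraining loss suffices, and only one of the other two conditions is needed, at a much lower level. For example, take $c_1=0.9$ and $50{,}000$ tokens. The WLS argument needs a separation above $87$ nats *and* a margin of $0.76$. Our main result, Theorem 2, needs a separation of $0.022$ nats *or* a margin of $0.11$. Its number of demonstrations does not depend on the example length, the vocabulary or the separation. Theorem 3 shows that neither threshold can be lowered, even for an algorithm that knows the pretraining distribution exactly.

Our learner keeps the model frozen, but it does not run the model on the concatenated demonstrations. It samples prompts from the model, builds two classifiers from each, and selects one classifier using the demonstrations. Some change of this kind is unavoidable. Theorems 4 and 5 show that the concatenation rule needs both conditions, and that its separation threshold is $\log\frac1{c_2}+\frac{2}{1+c_1}\log\frac1{c_1}$, up to an additive term that vanishes with $c_2$.

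## 2 A PAC Framework for Learning with a Frozen Model

Let $\Sigma$ be a finite alphabet with at least two tokens, including a delimiter $\#$. We write concatenation as juxtaposition. For a distribution $P$ on infinite token sequences, $P(s)$ is the probability of the prefix $s$. The law of the first $\ell$ tokens is $P^\ell$, and the law of the $\ell$ tokens after a prefix $r$ is $P^\ell(\cdot\mid r)$. A language model $f$ assigns a next-token distribution to every string, and so defines such a distribution. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

A *task* is a distribution $P$ on $\Sigma^T$, where $T\ge2$. An example $z=xy$ consists of an input $x\in\Sigma^{T-1}$ and a label $y\in\Sigma$. Let $y^\star(x)$ maximize $P(x,\cdot)$. The zero-one loss of a classifier $h$ exceeds the Bayes error by
$$\mathrm{exc}(h)=\sum_x\big[P(x,y^\star(x))-P(x,h(x))\big].$$
The demonstrations are $k$ independent examples, given as $p=z_1\#\cdots z_k\#$. The *concatenation rule*, studied by WLS, predicts $\arg\max_y f(y\mid px)$.

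Let $\mathcal D$ be the pretraining distribution. We call $f$ **$(L,\eta)$-accurate** if $\|f^L-\mathcal D^L\|\le\eta$.

**Definition 1.** A *frozen-model learner* is a randomized algorithm that receives $p$, queries the next-token distributions of $f$, and returns a classifier, which may also query $f$. It *efficiently learns* a family of pairs $(\mathcal D,P)$ if, for all $\epsilon,\delta\in(0,1)$, there are $L,\eta,k_0$ with the following property. For every pair in the family, every $(L,\eta)$-accurate $f$ and every $k\ge k_0$, the output satisfies $\mathrm{exc}(h)\le\epsilon$ with probability at least $1-\delta$. The quantities $L$, $1/\eta$, $k_0$ and the number of queries must be polynomial in $T$, $1/\epsilon$, $\log(1/\delta)$ and the reciprocals of the constants defining the family.

The learner may know those constants, but it does not know the latent tasks. We require polynomial dependence on $T$ because a learner could otherwise tabulate all inputs and ignore the model. Our requirement on pretraining is the following.

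**Assumption 1.** There is a pretraining algorithm that, given $L,\eta,\delta$ and $\mathrm{poly}(L,1/\eta,1/\delta)$ documents from $\mathcal D$, returns an $(L,\eta)$-accurate model with probability at least $1-\delta$.

By Pinsker's inequality, it is enough that the excess cross-entropy per document of length $L$ be at most $\eta^2/2$. WLS instead assume that pretraining achieves
$$|f(\sigma\mid s)-\mathcal D(\sigma\mid s)|\le\eta_\infty\qquad\text{for all strings }s\text{ and tokens }\sigma.\tag{1}$$
Summing over positions shows that (1) implies $(L,L|\Sigma|\eta_\infty)$-accuracy, so their assumption implies ours.

## 3 Guarantees and Thresholds

We first recall the latent concept class. We then prove the main theorem, show that its thresholds are optimal, and finally return to the concatenation rule.

### 3.1 The latent concept class

The pretraining distribution is a mixture $\mathcal D=\sum_\phi\pi_\phi P_\phi$ over concepts $\phi$. The downstream task is $P_\star^T$ for one concept $\star$. The next three assumptions are those of WLS. The first limits dependence across a delimiter.

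**Assumption 2.** There is $c_1\in(0,1]$ such that $c_1P_\phi(s)\le P_\phi(s\mid r)\le P_\phi(s)/c_1$ for every $\phi$, every string $s$ and every string $r$ ending in $\#$.

The other two keep tokens and concepts from being arbitrarily rare.

**Assumption 3.** There is $c_2>0$ such that $P_\phi(\sigma\mid s)>c_2$ for all $\phi,\sigma,s$.

**Assumption 4.** There is $c_3>0$ such that $\pi_\phi\ge c_3$ for all $\phi$.

Assumptions 2–4 are in force from now on. They give $|\Sigma|<1/c_2$ and at most $1/c_3$ concepts. We abbreviate
$$c=c_1,\qquad a=\log\tfrac1{c_1},\qquad b=\log\tfrac1{c_2},\qquad B=Tb.$$
Thus $|\log(P_\phi^T/P_{\phi'}^T)|\le B$. The *band* around a distribution $P$ is the set $\mathcal K(P)$ of distributions $Q$ with $cP\le Q\le P/c$. Assumption 2 says that $P_\phi^\ell(\cdot\mid r)\in\mathcal K(P_\phi^\ell)$ whenever $r$ ends in $\#$.

The *separation* of the mixture is $\Delta=\min_{\phi\ne\phi'}\mathrm{KL}(P_\phi^T\|P_{\phi'}^T)$, which is infinite if there is only one concept. The *margin* of a task $P$ is the minimum of $P(y^\star(x)\mid x)-P(y\mid x)$ over all $x$ and $y\ne y^\star(x)$. Our thresholds are
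$$\Delta^*=2(1-c_1)\log\frac1{c_1},\qquad\gamma^*=\frac{1-c_1^2}{1+c_1^2}.$$

### 3.2 Guarantees via self-written prompts

Even a prompt that identifies the concept perfectly yields only some member of the band around the task. We begin by measuring the cost of this distortion.

**Lemma 1.** Let $P$ be a task, let $Q\in\mathcal K(P)$, and let $G$ be a real function on $\Sigma^T$. Suppose that $h(x)$ maximizes $G(x,\cdot)$ for every $x$. Then:

(a) $\mathrm{exc}(h)\le\|G-P\|$;

(b) $\mathrm{exc}(h)\le1-c+\|G-Q\|$;

(c) if the margin of $P$ is at least $\gamma^*+g$ with $g>0$, then $\mathrm{exc}(h)\le\|G-Q\|/g$.

*Proof.* Define the linear functional $R(V)=\sum_x[V(x,y^\star(x))-V(x,h(x))]$. It satisfies $R(P)=\mathrm{exc}(h)$, $R(G)\le0$ and $|R(V)|\le\|V\|$. This gives (a), and also $R(Q)\le\|G-Q\|$.

The function $P-cQ$ is nonnegative with total mass $1-c$. Hence $R(P)\le cR(Q)+1-c$, which gives (b).

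For (c), take $x$ with $h(x)\neq y^\star(x)$, and put $u=P(y^\star(x)\mid x)$ and $v=P(h(x)\mid x)$. The contribution of $x$ to $R(Q)$ is at least
$$P(x)\Big(cu-\frac vc\Big)=P(x)\,\frac{c+c^{-1}}2\,\big[(u-v)-\gamma^*(u+v)\big]\ge gP(x).$$
Therefore $\mathrm{exc}(h)\le P(h\ne y^\star)\le R(Q)/g$. ∎

Next we need a prompt that identifies the concept and on which the model is reliable. A document sampled from the model imitates the target concept with probability about $\pi_\star$, and its prefixes are natural text. We therefore cut such a document at a random delimiter.

Given a *spacing* $m$, let $t_1$ be the position of the first $\#$, and let $t_{j+1}$ be the position of the first $\#$ after position $t_j+m$. By Assumption 3, under every concept,
$$\mathbb E[t_J+m]\le J(m+1/c_2).\tag{2}$$
To draw a *self-written prompt* with parameters $(\ell,J,L)$, sample $L$ tokens from $f$ and a uniform index $j\in\{1,\dots,J\}$. Using spacing $\ell$, return the prefix ending at $t_j$ if $t_j+\ell\le L$. Otherwise return the single token $\#$.

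**Lemma 2.** Let $\ell\ge1$ and $\alpha\in(0,1)$. Set $J=\lceil128\alpha^{-2}\log(2/c_3)\rceil$ and $L=\lceil4J(\ell+1/c_2)\rceil$. If $f$ is $(L,c_3\alpha/16)$-accurate, then with probability at least $c_3/4$ a self-written prompt $r$ satisfies
$$\|f^\ell(\cdot\mid r)-P_\star^\ell(\cdot\mid r)\|\le\alpha.\tag{3}$$

*Proof outline.* Since $\mathcal D\ge c_3P_\star$, the cumulative KL prediction error of $\mathcal D$ on text from $P_\star$ is at most $\log(1/c_3)$. It is therefore small at a random cut. The same inequality transfers the accuracy of $f$ to such text. Appendix A gives the full proof.

Lemma 2 uses no separation. The role of separation is to remove the distortion when the margin is small. For this we need long documents from different concepts to be distinguishable, which is the case once their bands are disjoint. The threshold $\Delta^*$ arises here.

**Lemma 3.** Suppose $\Delta\ge\Delta^*+g$ with $g>0$. For $\alpha\in(0,1)$, set
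$$d=\frac{cg}{B+2},\qquad N=\Big\lceil\frac2{d^2}\log\frac2{c_3\alpha}\Big\rceil,\qquad\ell=\Big\lceil\frac{2N(T+1/c_2)}\alpha\Big\rceil.\tag{4}$$
Then there is a set $E\subseteq\Sigma^\ell$ with $P_\star^\ell(E)\ge1-\alpha$ and $P_\phi^\ell(E)\le\alpha$ for all $\phi\ne\star$.

*Proof outline.* If two bands meet, their centers have log-ratio at most $2a$ and total variation at most $1-c$. The average of their two KL divergences is then at most $2a(1-c)=\Delta^*$. A quantitative form of this argument puts the bands at distance at least $d$, and we apply a separating test after $N$ delimiters. Appendix B gives the full proof.

The learner does not know $E$, but it can build a substitute from the model. For a prompt $r$, define
$$A_r=\Big\{s\in\Sigma^\ell:\ f(s\mid r)\ge\frac c2\,f(s)\Big\}.$$
We will sample documents *without* the prompt and keep those in $A_r$. The distortion caused by the prompt then affects only a threshold test, which has room to absorb it. The retained documents follow the target concept itself.

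**Theorem 1.** Let $E$ be as in Lemma 3, let $r$ end in $\#$ and satisfy (3), and suppose $\|f^\ell-\mathcal D^\ell\|\le\alpha$. Then
$$\big\|f^\ell\,\mathbf 1_{A_r}-\pi_\star P_\star^\ell\big\|\le12\alpha/c^2.$$

*Proof.* Write $F=f^\ell$, $G=f^\ell(\cdot\mid r)$, $P=P_\star^\ell$ and $Q=P_\star^\ell(\cdot\mid r)\in\mathcal K(P)$. The properties of $E$ give
$$\|F\mathbf 1_E-\pi_\star P\|\le\alpha+\sum_{\phi\ne\star}\pi_\phi P_\phi^\ell(E)+\pi_\star P(E^{\mathsf c})\le2\alpha.$$
It remains to bound the $F$-mass of the symmetric difference of $A_r$ and $E$. On $A_r$ we have $F\le2G/c$, so
$$F(A_r\setminus E)\le\frac2c\big(Q(E^{\mathsf c})+\alpha\big)\le\frac2c\Big(\frac\alpha c+\alpha\Big)\le\frac{4\alpha}{c^2}.$$
On $S=E\setminus A_r$ we have $G\le cF/2$, so
$$F(S)\le P(S)+2\alpha\le\frac{Q(S)}c+2\alpha\le\frac{G(S)}c+\frac{3\alpha}c\le\frac{F(S)}2+\frac{3\alpha}c.$$
Hence $F(S)\le6\alpha/c$. Adding the three bounds proves the claim. ∎

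We can now describe the learner. Given $g\in(0,1]$ and $\epsilon,\delta\in(0,1)$, set
$$\alpha=\frac{c^2c_3g\epsilon}{52},\qquad\eta=\frac{c_3\alpha}{16},\qquad n=\Big\lceil\frac{|\Sigma|}{\alpha^2}\Big\rceil,\qquad M=\Big\lceil\frac8{c_3}\log\frac2\delta\Big\rceil.$$
Take $\ell$ from (4), and $J,L$ from Lemma 2. Draw $M$ independent self-written prompts, and build two classifiers from each prompt $r$.

The *direct classifier* predicts $\arg\max_yf(y\mid rx)$. The *filtered classifier* uses $f$ to extend $x$ to length $\ell$, independently $n$ times. It predicts the most frequent $T$-th token among the extensions that lie in $A_r$. Its random seed is drawn once and reused for every $x$. All ties, including an empty vote, are broken in a fixed way.

The learner returns whichever of these $2M$ classifiers makes the fewest mistakes on the first $k_0$ demonstrations.

**Theorem 2 (main result).** Let $\mathcal D$ satisfy Assumptions 2–4, let $\star$ be any of its concepts, and let $f$ be $(L,\eta)$-accurate. Suppose that
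$$k\ge k_0=\Big\lceil\frac8{\epsilon^2}\log\frac{8M}\delta\Big\rceil=O\Big(\frac1{\epsilon^2}\log\frac2{c_3\delta}\Big).$$
Then, with probability at least $1-\delta$, the output $h$ satisfies:

(i) $\mathrm{exc}(h)\le\epsilon$ if $\Delta\ge\Delta^*+g$, whatever the margin;

(ii) $\mathrm{exc}(h)\le\epsilon$ if the margin of $P_\star^T$ is at least $\gamma^*+g$, whatever the separation;

(iii) $\mathrm{exc}(h)\le1-c_1+\epsilon$ in all cases.

The quantities $L$, $1/\eta$ and the number of queries are polynomial in $T$, $1/c_1$, $1/c_2$, $1/c_3$, $1/g$, $1/\epsilon$ and $\log(1/\delta)$. Under Assumption 1, polynomially many pretraining documents suffice.

*Proof.* Consider one of the $M$ rounds. By Lemma 2, its prompt $r$ satisfies (3) with probability at least $c_3/4$. Condition on such an $r$.

The direct classifier maximizes $G=f^T(\cdot\mid r)$. Marginalizing (3) puts $G$ within $\alpha$ of $P_\star^T(\cdot\mid r)\in\mathcal K(P_\star^T)$. By Lemma 1, its excess loss is at most $1-c+\epsilon/2$, and in case (ii) at most $\alpha/g\le\epsilon/2$.

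In case (i) we use the filtered classifier. Let $v_x(y)$ be the probability that an extension of $x$ lies in $A_r$ and has $T$-th token $y$. Let $\hat v_x(y)$ be the corresponding frequency among the $n$ extensions. For each $x$,
$$\mathbb E\|\hat v_x-v_x\|\le\sum_y\sqrt{v_x(y)/n}\le\sqrt{|\Sigma|/n}\le\alpha.$$
The classifier maximizes $\hat G(x,y)=f(x)\hat v_x(y)/\pi_\star$. The function $f(x)v_x(y)$ is the marginal of $f^\ell\mathbf 1_{A_r}$ on the first $T$ tokens. Theorem 1 and linearity of expectation therefore give
$$\mathbb E\|\hat G-P_\star^T\|\le\frac{\alpha+12\alpha/c^2}{c_3}\le\frac\epsilon4.$$
By Markov's inequality and Lemma 1(a), the excess loss is at most $\epsilon/2$ with probability at least $1/2$ over the seed.

Thus, with probability at least $c_3/8$, a round produces a classifier that meets the strongest applicable bound with $\epsilon/2$ in place of $\epsilon$. All rounds fail with probability at most $e^{-Mc_3/8}\le\delta/2$.

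The classifiers are independent of the demonstrations. By Hoeffding's inequality, all $2M$ empirical losses are within $\epsilon/4$ of their means, except with probability $4Me^{-k_0\epsilon^2/8}\le\delta/2$. Selection then costs at most $\epsilon/2$.

Finally, drawing the prompts takes $O(ML)$ queries, and each evaluation of a classifier takes $O(n\ell)$. ∎

The list of classifiers does not depend on the downstream task, so it can be prepared once, at the end of pretraining. The prediction is then one fixed function of $px$, shared by all tasks. When $c_1<1$, the WLS hypotheses imply both (i) and (ii) for some $g>0$. When $c_1=1$, part (iii) shows that neither hypothesis is needed.

### 3.3 Optimality of the thresholds

Below the two thresholds, the information needed for classification may be absent from the pretraining distribution altogether. No use of the model, including fine-tuning, can then recover it.

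**Theorem 3.** Fix $c_1\in(0,1)$, $\Delta_0<\Delta^*$ and $0\le\gamma<\gamma^*$. There is $\xi>0$ such that, for all large $T$, some family of two-concept mixtures over three tokens has the following properties. Every member satisfies Assumptions 2–4 with $c_2=c_1^2/(2T^2)$ and $c_3=1/2$, has separation above $\Delta_0$, and has margins above $\gamma$. All members have the same pretraining distribution $\mathcal D$. Every algorithm that knows $\mathcal D$ and receives at most $e^{\xi T}$ demonstrations has
$$\mathbb E\,\mathrm{exc}(h)\ge\frac{1-c_1}2-o(1)$$
on some task of the family, as $T\to\infty$.

*Proof outline.* Start from a process whose labels are nearly fair coins on exponentially many inputs. One concept tilts the first paragraph toward a random labeling, and the other tilts it toward the opposite labeling. The tilts cancel in the mixture. The largest tilt allowed by Assumption 2 approaches $\Delta^*$ and $\gamma^*$ simultaneously. Appendix C gives the full proof.

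Since $1/c_2$ is polynomial in $T$, this rules out efficient learning. Theorems 2 and 3 thus decide learnability for every pair of lower bounds on separation and margin, except on the boundary between the two regimes. They also show that the term $1-c_1$ in part (iii) is optimal within a factor of two.

### 3.4 Thresholds for the concatenation rule

The concatenation rule inserts a delimiter after every label, and the model treats each one as evidence about the concept. This false evidence accumulates with $k$, as does the distortion allowed by Assumption 2. The separation needed to overcome both is
$$\Delta_{\rm cat}=\log\frac1{c_2}+\frac2{1+c_1}\log\frac1{c_1}.$$

**Theorem 4.** Suppose that there are at least two concepts, that $\rho=\Delta-\Delta_{\rm cat}>0$, and that $f$ satisfies (1). Let
$$k\ge\frac{288B\Delta}{\rho^2}\log\frac1{c_3\delta},\qquad\nu=\frac2{c_3}e^{-k\rho/2}+|\Sigma|\eta_\infty.$$
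With probability at least $1-\delta$, the concatenation rule has excess loss at most $1-c_1+\nu$, and at most $\nu/g$ if the margin is at least $\gamma^*+g$ with $g>0$.

*Proof outline.* We follow the likelihood-ratio argument of WLS. The main new observation is that the target's conditional probabilities sum to one. Its distortion therefore costs at most $a\frac{1-c}{1+c}$ per example on average. Appendix D gives the full proof.

This improves the WLS guarantee for their own predictor. Besides lowering both thresholds, it reduces the coefficient of $\log(1/\delta)$ in their range of parameters from order $(B/\Delta)^2$ to order $B/\Delta$. The next result shows that this predictor needs each condition separately.

**Theorem 5.** Let the model be perfect, $f=\mathcal D$, and fix $\zeta\in(0,1)$.

(a) Fix $c_1\in(0,1]$ and $\gamma\in[0,1)$. For all sufficiently small $c_2$, there is a two-concept mixture satisfying Assumptions 2–4, with margins above $\gamma$ and $\Delta\ge\Delta_{\rm cat}-\zeta$, that has the following property. On one of its tasks, the concatenation rule almost surely has excess loss at least $1-\zeta$ for all large $k$.

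(b) Fix $c_1\in(0,1)$ and $\gamma\in[0,\gamma^*)$. There is a single-concept distribution satisfying Assumptions 2–4, with margin above $\gamma$, on which the concatenation rule has excess loss at least $1-c_1-\zeta$ for every $k\ge1$.

*Proof outline.* In (a), a rival concept predicts the inserted delimiters well enough to win the posterior. In (b), the distortion reverses the order of two labels. Appendix E gives the full proof.

Theorem 2 in the arXiv version of WLS is stated with separation $\log\frac1{c_1c_2}$, although its proof relies on a lemma that requires eight times as much. For $\sqrt3/2<c_1<1$ we have $\log\frac1{c_1c_2}<\Delta_{\rm cat}$ and $4(1-c_1^2)<1$. Part (a) therefore shows that the stated constant is insufficient for the concatenation rule. Our Theorem 2 gives learnability under either reading.

## 4 Related Work

The closest work is WLS, whose setting and Assumptions 2–4 we adopt. It builds on Xie et al. (2022), who proved an asymptotic guarantee for mixtures of hidden Markov models when the signal in each example outweighs the mismatch between prompts and documents. Jiang (2023) and Hahn and Goyal (2023) give related guarantees in other generative models.

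Several later papers analyze in-context prediction as Bayesian averaging. Zhang et al. (2023) prove a regret bound governed by the prior of the target concept and analyze pretraining error. Their prompts follow the concept's own law, and they omit delimiters. Jeon et al. (2024) give information-theoretic bounds for well-specified sequences. Wakayama and Suzuki (2025) and Ma et al. (2025) obtain rates when pretraining uses prompts of conditionally independent examples. Tong et al. (2026a, 2026b) prove exponential task identification under any positive separation, with a likelihood that factorizes over the demonstrations. Jiao et al. (2026) treat delimiters as truncating the history and add a uniform pretraining bound that is exponential in document length. Thus it was known that a large separation is unnecessary for well-specified prompts. Our contribution concerns forced delimiters and approximate independence, where positive thresholds appear.

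Our proofs use several classical ideas. The chain-rule argument in Lemma 2 is the standard quantitative form of merging of opinions (Blackwell and Dubins, 1962; Solomonoff, 1978). Wolf et al. (2024) used text drawn from one mixture component to elicit that component. The test in Lemma 3 comes from robust testing between convex sets (Huber, 1965), including density bands (Kassam, 1981) and adaptively chosen laws (Brandão et al., 2014). Theorem 5(a) is an instance of posterior concentration under misspecification (Berk, 1966). For exactly independent grouped samples, identifiability of mixtures was studied by Vandermeulen and Scott (2019).

The learner also has precedents. Self-generated demonstrations appear in Kim et al. (2022), and selection among generated prompts in Zhou et al. (2023). Our filter resembles the likelihood-ratio scores of Holtzman et al. (2021). Building a short list of hypotheses and then selecting with labeled data is a standard reduction (Hopkins et al., 2022). We are not aware of earlier versions of Theorem 1 or of the three thresholds.

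## 5 Conclusion

In the latent concept model, a frozen model with small pretraining loss supports efficient learning as soon as the separation exceeds $\Delta^*$ or the margin exceeds $\gamma^*$. When both fall short, no efficient learner exists in general. The concatenation rule needs both a margin and a much larger separation, so much of the difficulty it faces comes from the prompt format.

Some questions remain. Our polynomial bounds on document length and queries have high degree, and we have not optimized them. The learner selects by accuracy, so it does not share the robustness to flipped labels that WLS establish at large separation. A factor of two remains in the best excess loss below the thresholds, and $\Delta_{\rm cat}$ is shown to be exact only as $c_2\to0$.

## References

- R. Berk (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37.
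- D. Blackwell, L. Dubins (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.
- F. Brandão, A. Harrow, J. Lee, Y. Peres (2014). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *ITCS*.
- T. Brown et al. (2020). Language models are few-shot learners. *NeurIPS*.
- M. Hahn, N. Goyal (2023). A theory of emergent in-context learning as implicit structure induction. arXiv:2303.07971.
- A. Holtzman, P. West, V. Shwartz, Y. Choi, L. Zettlemoyer (2021). Surface form competition: Why the highest probability answer isn't always right. *EMNLP*.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan (2022). Realizable learning is all you need. *COLT*.
- P. Huber (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- H. J. Jeon, J. Lee, Q. Lei, B. Van Roy (2024). An information-theoretic analysis of in-context learning. *ICML*.
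- H. Jiang (2023). A latent space theory for emergent abilities in large language models. arXiv:2304.09960.
- Y. Jiao, Y. Lai, H. Lin, W. Ma, H. Qi, D. Sun (2026). Beyond the prompt in large language models: Comprehension, in-context learning, and chain-of-thought. arXiv:2603.10000.
- S. Kassam (1981). Robust hypothesis testing for bounded classes of probability densities. *IEEE Trans. Inform. Theory* 27.
- H. J. Kim et al. (2022). Self-generated in-context learning. arXiv:2206.08082.
- T. Ma, T. Wang, R. Samworth (2025). Optimal in-context adaptivity and distributional robustness of transformers. arXiv:2510.23254.
- R. Solomonoff (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Trans. Inform. Theory* 24.
- X. Tong, Y. Zeng, J. Zhang (2026a). Demonstrations, CoT, and prompting: A theoretical analysis of ICL. arXiv:2603.19611.
- X. Tong, Y. Zeng, J. Zhang (2026b). Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528.
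- R. Vandermeulen, C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- T. Wakayama, T. Suzuki (2025). In-context learning is provably Bayesian inference: A generalization theory for meta-learning. arXiv:2510.10981.
- N. Wies, Y. Levine, A. Shashua (2023). The learnability of in-context learning. *NeurIPS*; arXiv:2303.07895.
- Y. Wolf, N. Wies, O. Avnery, Y. Levine, A. Shashua (2024). Fundamental limitations of alignment in large language models. *ICML*.
- S. M. Xie, A. Raghunathan, P. Liang, T. Ma (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Y. Zhang, F. Zhang, Z. Yang, Z. Wang (2023). What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420.
- Y. Zhou et al. (2023). Large language models are human-level prompt engineers. *ICLR*.

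## A Proof of Lemma 2

Use spacing $\ell$. Let $r_j$ be the prefix ending at $t_j$, and let $W_j$ be the next $\ell$ tokens. These strings are almost surely finite under $P_\star$ and under $\mathcal D$. We first analyze a document drawn from $P_\star$.

Since $\mathcal D\ge c_3P_\star$, the KL divergence of the law of $(r_1,W_1,\dots,r_J,W_J)$ under $P_\star$ from its law under $\mathcal D$ is at most $\log(1/c_3)$. Apply the chain rule in this order, and drop the nonnegative terms belonging to the $r_j$. Each $r_j$ determines all earlier entries, so
$$\sum_{j=1}^J\mathbb E_\star\,\mathrm{KL}\big(P_\star^\ell(\cdot\mid r_j)\,\big\|\,\mathcal D^\ell(\cdot\mid r_j)\big)\le\log\frac1{c_3}.$$
For uniform $j$, Pinsker's and Jensen's inequalities give
$$\mathbb E_\star\|P_\star^\ell(\cdot\mid r_j)-\mathcal D^\ell(\cdot\mid r_j)\|\le\sqrt{\frac{2\log(1/c_3)}J}\le\frac\alpha8.\tag{5}$$

Now fix $j$, and let $\mathcal R$ be the set of possible values of $r_j$ of length at most $L-\ell$. This set is prefix-free, and so is $\{rs:r\in\mathcal R,\ s\in\Sigma^\ell\}$. With $\eta=c_3\alpha/16$, the triangle inequality gives
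$$\sum_{r\in\mathcal R}\mathcal D(r)\,\|\mathcal D^\ell(\cdot\mid r)-f^\ell(\cdot\mid r)\|\le\sum_{r,s}|\mathcal D(rs)-f(rs)|+\sum_r|f(r)-\mathcal D(r)|\le2\eta.$$
With weights $P_\star(r)$ in place of $\mathcal D(r)$, the left side is at most $2\eta/c_3=\alpha/8$. Together with (5), this yields
$$\mathbb E_\star\Big[\mathbf 1\{t_j+\ell\le L\}\,\|f^\ell(\cdot\mid r_j)-P_\star^\ell(\cdot\mid r_j)\|\Big]\le\frac\alpha4.$$
By Markov's inequality, the probability that $t_j+\ell\le L$ and (3) fails is at most $1/4$. By (2), the probability that $t_j+\ell>L$ is also at most $1/4$.

Hence the event that $t_j+\ell\le L$ and (3) holds has probability at least $1/2$ under $P_\star$, and at least $c_3/2$ under $\mathcal D$. It depends only on $j$ and the first $L$ tokens. Its probability under $f$ is therefore at least $c_3/2-\eta\ge c_3/4$. ∎

## B Proof of Lemma 3

We use the Azuma–Hoeffding inequality in the following form. Suppose that adapted variables $Y_1,\dots,Y_N$ lie in an interval of length $R$, and that each has conditional mean at least $m$ given the past. Then their average is at most $m-u$ with probability at most $e^{-2Nu^2/R^2}$, for every $u>0$.

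Fix $\phi\ne\star$, and write $P=P_\star^T$, $P'=P_\phi^T$ and $X=\log(P/P')$. Take any $Q\in\mathcal K(P)$ and $Q'\in\mathcal K(P')$, and put $\theta=\frac12\|Q-Q'\|$. We first show that $\theta\ge d$.

Since $\min(P,P')\ge c\min(Q,Q')$, we have
$$\|P-P'\|\le2(1-c+c\theta).$$
For $0\le u\le B$ we have $u\le(1+u)(1-e^{-u})\le(1+B)(1-e^{-u})$. Apply this with $u=(X-2a)_+$, and use $P\le Q/c$ and $P'\ge cQ'$:
$$\sum P\,(X-2a)_+\le(1+B)\sum\Big(P-\frac{P'}{c^2}\Big)_+\le\frac{1+B}c\sum(Q-Q')_+=\frac{(1+B)\theta}c.$$
By symmetry, the same bound holds for $\sum P'(-X-2a)_+$. Therefore
$$\begin{aligned}2\Delta^*+2g&\le\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\sum|P-P'|\,|X|\\&\le2a\|P-P'\|+\sum P\,(X-2a)_++\sum P'(-X-2a)_+\\&\le2\Delta^*+4ac\,\theta+\frac{2(1+B)\theta}c.\end{aligned}$$
Since $2ac\le2/e\le1/c$, we get $g\le(B+2)\theta/c$. This is the claim $\theta\ge d$.

Now $\theta$ is the maximum of $\mathbb E_Q\psi-\mathbb E_{Q'}\psi$ over $\psi:\Sigma^T\to[0,1]$. This expression is bilinear in $\psi$ and $(Q,Q')$, and both range over compact convex sets. The minimax theorem gives a single function $\psi_\phi$ and a number $\kappa_\phi$ with
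$$\mathbb E_Q\psi_\phi\ge\kappa_\phi+\frac d2\quad\text{for all }Q\in\mathcal K(P),\qquad\mathbb E_{Q'}\psi_\phi\le\kappa_\phi-\frac d2\quad\text{for all }Q'\in\mathcal K(P').$$

Use spacing $T$, and let $W_j$ be the $T$ tokens after $t_j$. Under any concept, the law of $W_j$ given the prefix ending at $t_j$ lies in that concept's band. Say that test $\phi$ *passes* if $\frac1N\sum_{j\le N}\psi_\phi(W_j)>\kappa_\phi$. By Azuma–Hoeffding, the test fails under $P_\star$ with probability at most $e^{-Nd^2/2}\le c_3\alpha/2$. The same bound holds for the probability that it passes under $P_\phi$.

Let $E$ be the event that $t_N+T\le\ell$ and all tests pass. It depends only on the first $\ell$ tokens, and $P_\phi^\ell(E)\le\alpha$ for $\phi\ne\star$. Under $P_\star$, the length condition fails with probability at most $\alpha/2$, by (2). Some test fails with probability at most $\alpha/2$, because there are at most $1/c_3$ tests. ∎

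## C Proof of Theorem 3

**A common construction.** All our lower bounds use $\Sigma=\{0,1,\#\}$, and we list next-token laws in this order. A process $\mu$ is *regenerative* if its next-token law depends only on the current paragraph, meaning the tokens since the last $\#$ or since the start.

Let $\mu$ be regenerative and let $Z\subseteq\{0,1\}^T$. Let $H$ take one value when the first $T$ tokens lie in $Z$ and another value otherwise, with $c\le H\le1/c$ and $\mathbb E_\mu H=1$. The *tilted process* is
$$P(s)=H(s)\mu(s),\qquad\text{where }H(s)=\mathbb E_\mu[H\mid s]\in[c,1/c].$$
A prefix determines $H$ if it contains $\#$ or has length at least $T$. After such a prefix, $P$ and $\mu$ have the same conditional law. In particular, if $r$ ends in $\#$, then
$$P(s\mid r)=\mu(s)=P(s)/H(s).\tag{6}$$
Thus $P$ satisfies Assumption 2. After an arbitrary prefix, $P(\sigma\mid s)\ge c^2\mu(\sigma\mid s)$.

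When $w=\mu(Z)\le c/(1+c)$, the *boost* of $Z$ is the tilt with $H=1/c$ on $Z$ and $H=c'$ elsewhere, where
$$c'=\frac{1-w/c}{1-w}\in[c,1].$$
It satisfies $w(1/c-c')=1-c'$, and $c'\to c$ as $w\to c/(1+c)$.

Finally, given $\gamma\in[0,1)$, fix $q\in(0,1/2)$ with $1-2q>\gamma$. The *default law* is $\big((1-\tau)(1-q),\,(1-\tau)q,\,\tau\big)$. For small $\tau$, its most likely token leads the others by more than $\gamma$.

**The family.** Put $\tau=T^{-2}$. For a set $I\subseteq\{0,1\}^{T-1}$, let $\mu$ use the law $\big(\frac{1-\tau}2,\frac{1-\tau}2,\tau\big)$ when the current paragraph is an element of $I$, and the default law otherwise.

Each string in $\{0,1\}^{T-1}$ has mass at most $(1-q)^{T-1}\to0$. Their total mass is $(1-\tau)^{T-1}\to1$, whereas $2c/(1+c)<1$. Adding strings one at a time, we can choose $I$ so that $w=\mu(I)(1-\tau)/2$ tends to $c/(1+c)$ from below.

For a labeling $\chi:I\to\{0,1\}$, let $P_\chi$ be the boost of $\{x\chi(x):x\in I\}$. The family consists of the mixtures $\frac12P_\chi+\frac12P_{1-\chi}$. The density of this mixture with respect to $\mu$ is $(1/c+c')/2$ on $I\times\{0,1\}$ and $c'$ elsewhere, so it does not depend on $\chi$. For large $T$, every token has conditional probability at least $c^2\tau>c_2$.

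Both KL divergences between the two tasks equal
$$w\Big(\frac1c-c'\Big)\log\frac1{cc'}=(1-c')\log\frac1{cc'}\longrightarrow\Delta^*.$$
For $x\notin I$, including every $x$ that contains $\#$, the label has the default law. For $x\in I$, the labels $\chi(x)$, $1-\chi(x)$ and $\#$ have probabilities proportional to $\frac{1-\tau}{2c}$, $\frac{(1-\tau)c'}2$ and $\tau c'$. The margin on these inputs tends to $\gamma^*$. The claims about separation and margin therefore hold for large $T$.

**The lower bound.** Draw $\chi$ uniformly, and let the task be $P_\chi^T$. Its input distribution does not depend on $\chi$, and it gives each $x\in I$ mass at most $(1-q)^{T-1}/c$.

If $x\in I$ is absent from the demonstrations, then $\chi(x)$ is uniform given everything the algorithm sees. With probability at least $1/2$, the algorithm predicts a different label. This adds at least $\mu(x)\frac{1-\tau}2(1/c-c')$ to the excess loss. Summing over $I$,
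$$\mathbb E\,\mathrm{exc}(h)\ge\frac{1-c'}2\Big(1-\frac{k(1-q)^{T-1}}c\Big).$$
For $\xi=\frac12\log\frac1{1-q}$ and $k\le e^{\xi T}$, this is at least $(1-c)/2-o(1)$. Some $\chi$ has expected excess loss at least this average. ∎

## D Proof of Theorem 4

Let $p_i=z_1\#\cdots z_i\#$, with $p_0$ empty. For $\phi\ne\star$, define
$$X_i=\log\frac{P_\star(z_i)}{P_\phi(z_i)},\qquad U_i=\log\frac{P_\star(z_i\mid p_{i-1})}{P_\star(z_i)}.$$
Assumption 2 gives $P_\phi(z_i\mid p_{i-1})\le e^aP_\phi(z_i)$. Each inserted delimiter has probability at least $e^{-b}$ under $P_\star$ and at most one under $P_\phi$. Hence
$$\log\frac{P_\star(p)}{P_\phi(p)}\ge\sum_{i=1}^kX_i+\sum_{i=1}^kU_i-k(a+b).\tag{7}$$

Consider $X=X_i$, with mean $K=\mathrm{KL}(P_\star^T\|P_\phi^T)$. We have $\log2<\Delta\le K\le B$ and $\mathbb Ee^{-X}=1$. In particular, $\mathbb EX_+\le K+1$. For $0<\lambda\le1/2$, Taylor's theorem and the inequality $u^2\le3e^{u/2}$ for $u\ge0$ give
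$$e^{-\lambda X}\le1-\lambda X+\frac{\lambda^2}2\big(BX_++3e^{-X}\big).$$
The expectation of the bracket is at most $B(K+1)+3\le9BK$. Take $\lambda=\rho/(36B\Delta)$, which is below $1/2$. Then
$$\mathbb Ee^{-\lambda X}\le\exp\Big(-\lambda K\Big(1-\frac\rho{8\Delta}\Big)\Big)\le e^{-\lambda(\Delta-\rho/8)}.$$
The $X_i$ are independent, so Chernoff's bound yields
$$\Pr\Big[\sum_iX_i<k\Big(\Delta-\frac\rho4\Big)\Big]\le\exp\Big(-\frac{k\rho^2}{288B\Delta}\Big)\le c_3\delta.$$

If $c=1$, then $U_i=0$. Otherwise, $e^{U_i}$ lies in $[c,1/c]$ and has mean one given $p_{i-1}$. Bounding the logarithm below by its chord on this interval gives $\mathbb E[U_i\mid p_{i-1}]\ge-a\frac{1-c}{1+c}$. By Azuma–Hoeffding and $a\le\Delta\le B$,
$$\Pr\Big[\sum_iU_i<-k\Big(a\frac{1-c}{1+c}+\frac\rho4\Big)\Big]\le\exp\Big(-\frac{k\rho^2}{32a^2}\Big)\le c_3\delta.$$

There are at most $1/c_3-1$ rival concepts, and $U_i$ does not depend on the rival. With probability at least $1-\delta$, none of the above events occurs. Since $\Delta_{\rm cat}=a+b+a\frac{1-c}{1+c}$, the right side of (7) is then at least $k\rho/2$ for every rival. The rivals have total posterior weight at most $e^{-k\rho/2}/c_3$, so
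$$\|\mathcal D^T(\cdot\mid p)-P_\star^T(\cdot\mid p)\|\le\frac2{c_3}e^{-k\rho/2}.$$
The concatenation rule maximizes $G(x,y)=\mathcal D(x\mid p)f(y\mid px)$. By (1), $G$ is within $|\Sigma|\eta_\infty$ of $\mathcal D^T(\cdot\mid p)$. It is therefore within $\nu$ of $P_\star^T(\cdot\mid p)\in\mathcal K(P_\star^T)$. Parts (b) and (c) of Lemma 1 complete the proof. ∎

## E Proof of Theorem 5

We use the tilts, boosts and default law of Appendix C.

**Part (a).** Under the boost of a set of mass $w$, the mean of $\log H$ is
$$\frac wc\,a+\Big(1-\frac wc\Big)\log c'.\tag{8}$$
This tends to $a\frac{1-c}{1+c}$ as $w\to c/(1+c)$. Fix a large $T$ and a set $I\subseteq\{0,1\}^{T-2}$ whose mass $w_0$ under independent $(1-q,q)$ bits is slightly below $c/(1+c)$. Choose it so that (8), evaluated at $w_0$, exceeds $a\frac{1-c}{1+c}-\zeta/4$.

Now let $c_2\to0$, with $\tau=2c_2/c^2$ and $u=e^{\zeta/4}\sqrt{c_2}$. We define two regenerative processes, which use the default law except at positions $T-1$, $T$ and $T+1$ of a paragraph.

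At positions $T-1$ and $T$, the process $\mu_\star$ uses $(1-2\tau,\tau,\tau)$, and the process $\mu_\phi$ uses $(u,1-u-\tau,\tau)$. At position $T+1$, the process $\mu_\star$ emits $\#$ with probability $c_2+c_2^2$ and splits the rest evenly, while $\mu_\phi$ uses $(\tau,\tau,1-2\tau)$.

Let $P_\star$ be the boost of $I\times\{00\}$ under $\mu_\star$. This set has mass at most $w_0$, tending to $w_0$. Let $P_\phi$ be the tilt of $\mu_\phi$ with $H=c$ on $Z_0=\{0,1\}^{T-2}\times\{00\}$. Since $\mu_\phi(Z_0)\to0$, the normalizing value of $H$ off $Z_0$ lies in $[1,1/c]$ for small $c_2$. Give each concept prior $1/2$.

Assumption 3 holds for small $c_2$. At paragraph position $T+1$ the tilts have no effect, and elsewhere all probabilities are at least $c^2\tau=2c_2$. Both margins exceed $\gamma$, because each label law is either the default law or converges to a point mass.

An example from $P_\star^T$ lies outside $Z_0$ with probability $O(c_2)$. All the log-ratios below are $O(b)$, so such examples contribute $o(1)$ to their means. For $z\in Z_0$,
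$$\log\frac{\mu_\star(z)}{\mu_\phi(z)}=2\log\frac{1-2\tau}u=b-\frac\zeta2+o(1),\qquad\log\frac{\mu_\star(z\#)}{\mu_\phi(z\#)}=-\frac\zeta2+o(1).\tag{9}$$
Adding the contributions of the two tilts to the first expression gives
$$\mathrm{KL}(P_\star^T\|P_\phi^T)\ge b-\frac\zeta2+a+a\frac{1-c}{1+c}-\frac\zeta4-o(1)\ge\Delta_{\rm cat}-\zeta.$$
An example from $P_\phi^T$ lies in $\{0,1\}^{T-2}\times\{11\}$ with probability $1-O(\sqrt{c_2})$. On this set, $\log(P_\phi/P_\star)=2b-O(1)$. The reverse divergence is therefore $2b-O(1)$, which exceeds $\Delta_{\rm cat}$.

Fix a sufficiently small $c_2$. Each concept gives $p$ probability $H(z_1)\prod_i\mu(z_i\#)$, with its own $H$ and $\mu$. By (9), the independent terms $\log\frac{\mu_\star(z_i\#)}{\mu_\phi(z_i\#)}$ have negative mean. The strong law of large numbers shows that the posterior of $\phi$ tends to one almost surely. By (6), $\mathcal D^T(\cdot\mid p)\to\mu_\phi^T$.

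For all large $k$, the rule thus predicts $1$ on every input without a delimiter. Under the target, the input has no delimiter and the label is $0$ with probability $1-O(c_2)$. The excess loss is therefore at least $1-\zeta$.

**Part (b).** Put $\tau=T^{-2}$ and let $T\to\infty$. Let $\mu$ use $\big(\frac{1-3\tau}2,\frac{1+\tau}2,\tau\big)$ when the current paragraph is an element of $I\subseteq\{0,1\}^{T-1}$, and the default law otherwise. As in Appendix C, choose $I$ so that $w=\mu(I\times\{0\})$ tends to $c/(1+c)$ from below. The single concept is the boost of $I\times\{0\}$. It satisfies Assumptions 2–4 with $c_2=c^2\tau/2$.

Off $I$, the label has the default law. On $I$, the Bayes label is $0$ for large $T$, with margin tending to $\gamma^*$. By (6), after any nonempty prompt the model's conditional law is $\mu$, so the rule predicts $1$ throughout $I$. Its excess loss is
$$\mu(I)\Big(\frac{1-3\tau}{2c}-\frac{(1+\tau)c'}2\Big)\longrightarrow\frac c{1+c}\Big(\frac1c-c\Big)=1-c.$$
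Taking $T$ large completes the proof. ∎
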